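# RANDOM VARIATE GENERATION FOR PITMAN–YOR BLOCK COUNTS AND IRREDUCIBLE PÓLYA URNS IN CONSTANT EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show how to generate the state of an urn after $n$ draws exactly, without making the draws. For the number of blocks in a Pitman–Yor partition with discount $0\le\alpha<1$, the expected time is bounded by an absolute constant, uniformly over $n$, the parameters and the starting state. For any fixed irreducible Pólya urn with finitely many colors and replacement vectors, in which the number of balls can grow but never shrinks, the expected time from a fixed initial composition is bounded uniformly in $n$. The urn need not be balanced, and its limit law need not be normal. Time is counted in the usual real-number model. Both generators rest on a rejection step for lattice distributions on a hyperplane, in which the acceptance probability is computed only as accurately as needed.

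KEYWORDS AND PHRASES. Random variate generation. Pólya urn. Pitman–Yor partition. Tilted stable distribution. Branching process. Rejection method. Series method. Expected time analysis.

## Introduction

In the Pitman–Yor partition with parameters $0\le\alpha<1$ and $\theta>-\alpha$, elements arrive one at a time. The first one opens a block. If the first $n$ elements occupy $K_n$ blocks, the next one opens a new block with probability
$$\frac{\theta+\alpha K_n}{\theta+n}.$$
For $\alpha>0$, $K_n/n^\alpha$ tends almost surely to $T_{\alpha,\theta}^{-\alpha}$, where $T_{\alpha,\theta}$ is the polynomially tilted unilateral stable random variable (Pitman, 2006). Devroye (2009) gave this limit theorem as a reason to generate $T_{\alpha,\theta}$, and obtained a generator that is uniformly fast over $\alpha$ and $\theta\ge0$.

In applications, the limit often stands in for the finite count. For example, Favaro, Lijoi, Mena and Prünster (2009) use it to predict the number of new species in a large additional sample. The exact probabilities involve generalized Stirling numbers, and running the process takes $n$ steps. Skipping from one new block to the next takes about $K_n$ steps, which is still unbounded; for $\alpha=0$, see Arratia, Barbour, Ewens and Tavaré (2018). Our first result (Theorem 1) is an exact generator for $K_n$ itself, whose expected time is bounded by an absolute constant over all $n$, $\alpha$ and $\theta$. It can be started from any observed partition.

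The block count is the state of a two-color urn, so one may ask the same question for other urns. For Pólya's original urn, the answer is classical, because the draws are exchangeable and the count is beta-binomial. For a general replacement rule, there is no exchangeability and usually no formula. Even the limit law may be non-normal and known mainly through a fixed-point equation (Janson, 2004; Chauvin, Mailler and Pouyanne, 2015). Sublinear exact methods exist for related processes, such as the profile of a random binary search tree (Devroye and Robson, 1995) and population protocols (Berenbrink et al., 2020), but their times grow with $n$.

Our second result (Theorem 2) gives expected time bounded in $n$ for every fixed irreducible urn in which the number of balls can grow but never shrinks. Any finite number of colors, unequal weights, finitely supported random replacements and removal of the drawn ball are allowed. Here the generator and the constant depend on the urn and on its initial composition. We know of no earlier exact generator with bounded expected time in either setting, apart from special cases with explicit laws.

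Several ingredients are borrowed. We embed the urn in continuous time, as in Athreya and Karlin (1968). Deciding an acceptance test from successive approximations is the series method (Devroye, 1981). Characteristic functions were used in rejection algorithms by Devroye (1986a) and Barabesi and Pratelli (2014), and sums of independent random variables were generated in constant expected time by Devroye (1988). Bounding the characteristic function of a branching process by stopping at a suitable age is the approach of local limit theory (see Dubuc and Seneta, 1976).

What is added is a norm on frequencies that matches the urn in all directions at once. In this norm, a bounded number of frequencies carries nearly all the information, and each of them can be evaluated in a time that does not depend on $n$.

We use the standard model of the subject (Devroye, 1986b). Real numbers can be stored, and a program may contain finitely many real constants. Arithmetic, comparison, truncation, $\exp$, $\log$, $\sin$, $\cos$, $\arctan$ and the generation of a uniform $[0,1]$ variate each take one time unit. Gamma and beta variates are then available in uniformly bounded expected time. The letter $C$ denotes positive constants that may change from line to line, $|\cdot|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)$.

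## Regular lattice distributions

Fix $d\ge2$, and set
$$\nu=2d+4,\qquad p=d\nu .$$
Let $Z$ be a random vector in $\mathbf Z^d$ with characteristic function $\varphi$. We are given $\mu\in\mathbf R^d$ and a symmetric matrix $Q$ such that
$$\|u\|\stackrel{\rm def}{=}\sqrt{u^TQu}\ \ge\ |u|\quad\text{for all }u .$$
We call $(Z,\mu,Q)$ *regular with constant* $C_0$ if the following three conditions hold.

**(R1)** $\mathbf E\{\langle u,Z-\mu\rangle^{2p}\}\le C_0\|u\|^{2p}$ for all $u$.

**(R2)** $|\varphi(u)|\le C_0(1+\|u\|)^{-2p-2d}$ for $u\in[-4,4]^d$.

**(R3)** For $M\ge2$ and $u\in[-4,4]^d$ with $\|u\|\le M$, $\varphi(u)$ can be computed to within $C_0M^{-p-d}$ in time $C_0M^2$.

In this section and the next, constants depend only on $d$ and $C_0$.

Put $\sigma=\|\mathbf 1\|$ and $\Delta=\sqrt{\det Q}$. The Gram–Schmidt process gives a matrix $S$ with first column $\mathbf 1/\sigma$ and $S^TQS=I$. Then $\|Sw\|=|w|$, the operator norm of $S$ is at most one, and $|\det S|=1/\Delta$. The standardized coordinates of a point $x$ are
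$$y(x)=S^T(x-\mu).$$
The first of these is $\langle\mathbf 1,x-\mu\rangle/\sigma$.

LEMMA 1. *There is a constant $C_1$ such that, for a regular triple and every $k\in\mathbf Z^d$,*
$$\Delta\,\mathbf P\{Z=k\}\le C_1(1+|y(k)|)^{-p}.$$
*For any $M\ge2(1+|y(k)|)$, the left-hand side can be computed to within $C_1M^{-p}$ in time $C_1M^{\nu-2}$.*

PROOF. Fix a $2p$ times continuously differentiable function $\chi$, supported in $[-4,4]^d$, with $\sum_{l\in\mathbf Z^d}\chi(u+2\pi l)=1$. A product of piecewise polynomials will do: in each coordinate, convolve the indicator of $[-\pi,\pi]$ with a smooth enough spline density on $[-1/2,1/2]$. Define
$$G(w)=\chi(Sw)\,\varphi(Sw)\,e^{-i\langle Sw,\mu\rangle},\qquad f(y)=\frac1{(2\pi)^d}\int G(w)e^{-i\langle w,y\rangle}\,dw .$$
Fourier inversion on the torus gives $f(y(k))=\Delta\,\mathbf P\{Z=k\}$.

By (R1) and the bound on the operator norm of $S$, all derivatives of $G$ of order at most $2p$ are bounded by $C$. By (R2),
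$$|G(w)|\le C(1+|w|)^{-2p-2d}.$$
The interpolation inequality on a unit ball (Nirenberg, 1959) states that, in the supremum norm on that ball, and for $j\le 2p$,
$$\|D^jG\|_\infty\le C\left(\|G\|_\infty+\|G\|_\infty^{1-j/(2p)}\|D^{2p}G\|_\infty^{j/(2p)}\right).$$
Hence the derivatives of order at most $p$ are bounded at $w$ by $C(1+|w|)^{-p-d}$, which is integrable. Integration by parts yields $|f(y)|\le C(1+|y|)^{-p}$ for all $y\in\mathbf R^d$. This proves the first claim.

For the second, let $y=y(k)$ and apply Poisson's summation formula:
$$M^{-d}\sum_{w\in(2\pi/M)\mathbf Z^d}G(w)e^{-i\langle w,y\rangle}=\sum_{l\in\mathbf Z^d}f(y+Ml).$$
Since $M\ge2|y|$, the terms on the right with $l\neq0$ contribute at most $CM^{-p}$. The terms on the left with $|w|>M$ contribute at most $CM^{-2p-d}$. There remain $O(M^{2d})$ terms. We evaluate the nonzero ones by (R3) and take the real part of the sum. This adds an error of at most $CM^{2d}M^{-d}M^{-p-d}=CM^{-p}$, and takes time $O(M^{2d+2})$. $\square$

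## Sampling on a hyperplane

We need $Z$ on the event that its coordinates sum to a given integer $n$. On that hyperplane, the first standardized coordinate equals
$$\eta=\frac{n-\langle\mathbf 1,\mu\rangle}{\sigma}.$$
The following procedure, called a *trial*, either fails or returns a lattice point of the hyperplane.

```
set Y_1 ← η
generate Y_2,...,Y_d i.i.d. with density ((ν−1)/2)(1+|y|)^(−ν)
solve y(x) = Y for x
set k_j ← ⌊x_j⌋ for 2 ≤ j ≤ d, and k_1 ← n − k_2 − ... − k_d
generate U uniformly on [0,1]
set H ← U C_1 (1+d)^p ∏_{j=1..d} (1+|Y_j|)^(−ν)
set M ← 1 + d + |Y|
repeat M ← 2M
       F ← the approximation of Δ P{Z = k} from Lemma 1
until |F − H| > C_1 M^(−p)
if H < F then return k else fail
```

LEMMA 2. *There is a constant $C_2$ such that a trial returns each $k$ with $\langle\mathbf 1,k\rangle=n$ with probability*
$$\frac{\sigma(1+|\eta|)^\nu}{C_2}\,\mathbf P\{Z=k\}.$$
*Its expected time is at most $C(1+|\eta|)^{\nu-2}$.*

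PROOF. We have $|y(k)-Y|\le|k-x|\le d$. Thus Lemma 1 applies to every $M$ used, and
$$\Delta\,\mathbf P\{Z=k\}\le C_1(1+d)^p(1+|Y|)^{-p}\le C_1(1+d)^p\prod_{j=1}^d(1+|Y_j|)^{-\nu}. \tag{1}$$
Given $Y$, the threshold $H$ is uniform between zero and the right-hand side of (1). When the loop stops, $H<F$ if and only if $H<\Delta\,\mathbf P\{Z=k\}$. So the conditional probability of success is the ratio of the two ends of (1).

On the hyperplane, the map from $(x_2,\dots,x_d)$ to $(y_2,\dots,y_d)$ has Jacobian $\sigma/\Delta$. Therefore $(x_2,\dots,x_d)$ has density
$$\frac\sigma\Delta\left(\frac{\nu-1}2\right)^{d-1}\prod_{j=2}^d(1+|Y_j|)^{-\nu}.$$
The product of this density and the success probability is constant on the unit cube that is rounded to $k$. Integrating over that cube gives the stated formula.

Given $Y$, the $l$-th pass of the loop uses $M=2^l(1+d+|Y|)$. The range of $H$ has length at least $C_1(1+|Y|)^{-p}$, so this pass is inconclusive with probability at most $2\cdot2^{-pl}$. The expected time given $Y$ is thus at most
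$$C(1+|Y|)^{\nu-2}\sum_{l\ge0}2^{(\nu-2-p)l}\le C(1+|Y|)^{\nu-2}.$$
Finally, $\mathbf E\{|Y_j|^{\nu-2}\}<\infty$ for $j\ge2$. $\square$

## The number of blocks

Consider an urn with white mass $a>0$ and black mass $b\ge0$. A color is drawn with probability proportional to its mass. A white draw adds $\alpha$ to the white mass and $1-\alpha$ to the black mass. A black draw adds one to the black mass.

If a Pitman–Yor partition of $n_0\ge1$ elements has $k_0$ blocks, take $a=\theta+\alpha k_0$ and $b=n_0-\alpha k_0$. The white draws are then the later elements that open new blocks. The choice $n_0=k_0=1$ gives the partition itself.

THEOREM 1. *There is one algorithm that, given $\alpha\in[0,1)$, $a>0$, $b\ge0$ and $n\ge0$, generates exactly the number of white draws among the first $n$ draws. Its expected time is bounded by an absolute constant.*

*In particular, this holds for $K_n$, and for the number of new blocks opened by any given number of further elements, uniformly over all $0\le\alpha<1$, $\theta>-\alpha$, sample sizes and observed partitions.*

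Write $t=a+b$ and $r=a/\alpha$, with $r=\infty$ if $\alpha=0$. The urn is not regular when $r$ or $b$ is small, so we first make both large. This may require arbitrarily many draws, which are skipped in runs.

LEMMA 3. *The number of black draws before the next white one, and the number of white draws before the next black one, can each be generated in expected time bounded by an absolute constant.*

PROOF. Let $J$ be the length of the run, and let $(x)_j=x(x+1)\cdots(x+j-1)$.

For a black run, $J=0$ if $b=0$. Otherwise $\mathbf P\{J\ge j\}=(b)_j/(t)_j=\mathbf E\{B^j\}$, where $B$ is beta $(b,a)$. Thus we may take $J=\lfloor\log U/\log B\rfloor$ with $U$ uniform.

For a white run with $a\le\alpha t$, we have $\mathbf P\{J\ge j\}=\alpha^j(r)_j/(t)_j$ with $r\le t$. So $J$ is the minimum of $\lfloor\log U/\log\alpha\rfloor$ and an independent variable of the previous kind, based on a beta $(r,t-r)$ variate. The second variable is omitted if $r=t$.

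For a white run with $a>\alpha t$, the hazard rate
$$h(j)=\mathbf P\{J=j\mid J\ge j\}=1-\alpha-\frac{a-\alpha t}{t+j}$$
is nonnegative, increasing and concave in real $j\ge0$. Let $j_0\ge1$ be the positive solution of the quadratic equation $jh(j)=1$, and put $\ell=\lceil j_0\rceil$. Concavity gives $h(sj)\le sh(j)$ for $s\ge1$, whence $1\le\ell h(\ell)\le4$.

Scan the ranges $(s-1)\ell\le j<s\ell$ for $s=1,2,\dots$. In range $s$, mark each $j$ with probability $h(s\ell)$, moving from mark to mark by geometric skips. Accept a marked $j$ with probability $h(j)/h(s\ell)$. The first accepted index is distributed as $J$.

Range $s$ has at most $4s$ marks on average. It is reached with probability at most $e^{2-s}$, because every range after the first has total hazard at least one. The expected work is therefore bounded. $\square$

Now assume $n\ge1$. Run the urn in continuous time, each color being drawn at a rate equal to its mass. Set
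$$m=n/t,\qquad \tau=\log(1+m),$$
and let $Z=(K,K')$ count the white and black draws up to time $\tau$. The total $N=K+K'$ is negative binomial with shape $t$ and mean $tm=n$. The total rate depends only on the number of draws, so the times of the draws are independent of their colors. Consequently, given $N=n$, the variable $K$ has the law required in Theorem 1.

Suppose first that $\alpha>0$, and put
$$A=(1+m)^\alpha,\qquad \zeta=1+m(1-e^{iv}),\qquad g(v)=e^{-iv}\,\frac{A-\zeta^\alpha}{A-1}.$$
Then, with principal powers,
$$\varphi(u,v)=\zeta^{-b}\left(A-(A-1)e^{iu}g(v)\right)^{-r}. \tag{2}$$
This is the known solution of the triangular urn (see Janson, 2006). To check it, call the second base $\Psi$ and regard $m=e^\tau-1$ as a function of $\tau$. Then $\zeta'=\zeta-e^{iv}$ and $\Psi'=\alpha\Psi-\alpha e^{iu}\zeta^{\alpha-1}$. It follows that (2) is the bounded solution of the backward equation
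$$\partial_\tau\varphi_{a,b}=a\left(e^{iu}\varphi_{a+\alpha,\,b+1-\alpha}-\varphi_{a,b}\right)+b\left(e^{iv}\varphi_{a,\,b+1}-\varphi_{a,b}\right)$$
with initial value one.

The binomial series shows that $g$ is the characteristic function of a random variable $T$ for which, with $z=m/(1+m)$ and $B$ beta $(1-\alpha,\alpha)$,
$$\mathbf P\{T=j\}\ \propto\ \frac{(1-\alpha)_j}{(j+1)!}\,z^j\ \propto\ \mathbf E\{(1-B)(zB)^j\},\qquad j\ge0 .$$
Hence $T$ *is a mixture of geometric laws with means at most* $m$. Its moments $m_1=\mathbf E\{T\}$ and $m_2=\mathbf E\{T^2\}$ follow by differentiation:
$$1+m_1=\frac{\alpha m}{A-1},\qquad m_1+m_2=\frac{\alpha(1-\alpha)m^2}{A-1}. \tag{3}$$

Formula (2) says that $K$ is negative binomial with shape $r$ and mean $r(A-1)$, and that
$$K'=T_0+T_1+\dots+T_K .$$
Here $T_0$ is negative binomial with shape $b$ and mean $bm$, the variables $T_1,T_2,\dots$ are copies of $T$, and $K,T_0,T_1,\dots$ are independent.

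Let $\mu=\mathbf E\{Z\}$, and define $Q$ by
$$\|(u,v)\|^2=u^2+v^2+q_1+q_2+q_3,$$
where
$$q_1=rA(A-1)(u+m_1v)^2,\qquad q_2=r(A-1)m_2v^2,\qquad q_3=bm(1+m)v^2 .$$
Note that $\|(u,v)\|^2\ge\operatorname{Var}(uK+vK')$.

For $\alpha=0$, all these quantities are replaced by their limits as $\alpha\downarrow0$. In particular, $r(A-1)\to a\tau$ and $\alpha/(A-1)\to1/\tau$, and (2) becomes
$$\varphi(u,v)=\zeta^{-b}\exp\left(-a\tau+ae^{i(u-v)}(\tau-\log\zeta)\right).$$

LEMMA 4. *If $r\ge108$ and $b\ge108$, then $(Z,\mu,Q)$ is regular with an absolute constant.*

PROOF. Here $d=2$ and $p=16$. Condition (R3) holds because $\varphi$ is explicit. Conditions (R1) and (R2) survive the limit $\alpha\downarrow0$, so we assume $\alpha>0$.

Put $W=(1+m)|v|$. Since $b\ge1$,
$$W^2\le\tfrac43(v^2+q_3). \tag{4}$$
A geometric variable with mean $\xi$ has second moment between $\xi(1+\xi)$ and $2\xi(1+\xi)$. Its $2p$-th moment is at most $C\xi(1+\xi)^{2p-1}$. The mixture representation of $T$, together with (3), therefore gives
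$$m_1\le m,\qquad m_2v^2\le2W^2,\qquad Am_2v^2\le3W^2,\qquad \mathbf E\{T^{2p}\}\le Cm_2(1+m)^{2p-2}. \tag{5}$$

*Proof of* (R1). A negative binomial variable with shape $s\ge1$ and mean $s\xi$ has variance $V=s\xi(1+\xi)$. For $2\le j\le2p$, its $j$-th cumulant is at most $CV(1+\xi)^{j-2}\le C(1+V)^{j/2}$. Thus its central moment of order $2p$ is at most $C(1+V)^p$.

Write the centered version of $uK+vK'$ as
$$(u+m_1v)(K-\mathbf E\{K\})+v(T_0-\mathbf E\{T_0\})+v\sum_{j=1}^K(T_j-m_1).$$
The $2p$-th moments of the first two terms are at most $C(u^2+W^2+q_1)^p$ and $C(v^2+q_3)^p$.

Since $\operatorname{Var}K\le\mathbf E\{K\}(1+\mathbf E\{K\})$, we have $\mathbf E\{K^p\}\le C(1+\mathbf E\{K\})^p$. Rosenthal's inequality, applied given $K$, and then (5), bound the $2p$-th moment of the third term by
$$Cv^{2p}\left(\mathbf E\{K^p\}m_2^p+\mathbf E\{K\}\,\mathbf E\{T^{2p}\}\right)\le C(W^2+q_2)^p .$$
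Now (R1) follows from (4).

*Proof of* (R2). Let $|u|,|v|\le4$, and write $g=g(v)$. Taking moduli in (2) gives
$$|\varphi|^{-2}=(1+X_1)^b(1+X_2)^r,$$
where
$$X_1=2m(1+m)(1-\cos v),\qquad X_2=(A-1)(1-|g|^2)+A(A-1)|1-e^{iu}g|^2 .$$
Set $\Lambda=1+bX_1+rX_2$ and $L=108$. Bernoulli's inequality gives $(1+X)^s\ge(1+sX/L)^L$ for $s\ge L$. Hence
$$|\varphi|^{-2}\ge(\Lambda/L)^L. \tag{6}$$

It suffices to show that $q_1+q_2+q_3\le C\Lambda^3$. Indeed, this implies $1+\|(u,v)\|\le C\Lambda^{3/2}$, and then (6) yields (R2) with exponent $L/3=36=2p+2d$.

We use $2(1-\cos x)\ge x^2/20$ for $|x|\le5$. First, this gives $q_3\le C\Lambda$, and so $W^2\le C\Lambda$ by (4).

Next, the characteristic function of a geometric law with mean $\xi\le m$ has modulus $(1+X)^{-1/2}$, where $X=2\xi(1+\xi)(1-\cos v)\le W^2$. Also, $1-(1+X)^{-1/2}\ge X/(2+2X)$. Averaging over $\xi$, we obtain
$$1-|g|^2\ge1-|g|\ge\frac{m_2v^2}{C(1+W^2)}.$$
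Therefore $q_2\le C(1+W^2)\,rX_2\le C\Lambda^2$.

Finally, we claim that
$$|u+m_1v|\le C\left(|1-e^{iu}g|+m_2v^2\right).$$
If $m_1|v|\le1$, this follows from $|u+m_1v|\le5$ and $|g-e^{im_1v}|\le m_2v^2/2$. If $m_1|v|>1$, then $|u+m_1v|\le5m_1|v|\le5m_2v^2$. Squaring the claim and using (5),
$$q_1\le C\left(rX_2+q_2\cdot Am_2v^2\right)\le C\Lambda^3. \qquad\square$$

The generator can now be stated. After each run, the masses and the number $n$ of remaining draws are updated.

```
repeat 108 times: skip a black run, then make one white draw
repeat 108 times: skip a white run, then make one black draw
(if the draws are used up, truncate the current run and
 return the number of white draws made)

compute μ and Q from the current α, a, b and n
repeat a trial for (Z, μ, Q) and n until it returns some (k_1, k_2)
return k_1 + the number of white draws made in the first two lines
```

PROOF OF THEOREM 1. By Lemma 3, the first two lines take bounded expected time. If draws remain after them, then $r\ge108$ and $b\ge108$, so Lemma 4 applies. We have $\eta=0$, since $\mathbf E\{N\}=n$.

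By Lemma 2, a trial takes bounded expected time, and a successful trial returns $Z$ conditioned on $N=n$. This proves exactness.

The probability of success is $\sigma\,\mathbf P\{N=n\}/C_2$, and $\sigma^2\ge\operatorname{Var}N=n(t+n)/t$. Since $t,n\ge1$, Stirling's bounds give
$$\mathbf P\{N=n\}=\frac{\Gamma(t+n)}{\Gamma(t)\,n!}\,\frac{t^tn^n}{(t+n)^{t+n}}\ \ge\ \frac{e^{-1/6}}{\sqrt{2\pi}}\sqrt{\frac t{n(t+n)}} .$$
So the success probability is bounded away from zero. Wald's identity completes the proof. $\square$

REMARK 1. The bound is uniform in the starting state. By the Markov property, the vector $(K_{n_1},\dots,K_{n_j})$, for any $n_1<\dots<n_j$, can therefore be generated exactly in expected time $O(j)$. $\square$

## Irreducible urns

We now allow any finite set of colors and $d$ *moves*. Move $j$ has a color $c_j$, a weight $\rho_j>0$ and an integer replacement vector $\xi_j=(\xi_{j,c})_c$. The entries of $\xi_j$ are nonnegative, except that $\xi_{j,c_j}$ may be $-1$. When the composition is $x$, move $j$ is chosen with probability proportional to $\rho_jx_{c_j}$, and $x$ becomes $x+\xi_j$. Several moves of the same color describe a random replacement. We make two assumptions.

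**(U1)** No move decreases the number of balls, and at least one move increases it.

**(U2)** Every color has a move. From one ball of any color, a ball of any other color can be produced by a sequence of moves.

Examples include Friedman's urn, the randomized play-the-winner rule, and the urn that counts the types of unfilled nodes in an $m$-ary search tree (see Janson, 2004).

THEOREM 2. *Fix an urn satisfying* (U1) *and* (U2)*, and a nonempty initial composition. There is an algorithm that, given $n$, generates exactly the numbers of times that the $d$ moves occur in the first $n$ steps, and hence the composition after $n$ steps. Its expected time is bounded uniformly in $n$.*

The case $d=1$ is trivial, so let $d\ge2$. From here on, constants may depend on the urn and on the initial composition.

In continuous time, each ball of color $c_j$ performs move $j$ at rate $\rho_j$, independently of the other balls. The successive states are those of the urn. Starting from one ball of color $c$, let $X_c(\tau)$ be the composition at time $\tau$, let $Z_c(\tau)\in\mathbf Z^d$ count the moves made, and let $\varphi_c(\tau,u)$ be the characteristic function of $Z_c(\tau)$. We write $\#x$ for the number of balls in $x$.

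The mean matrix has entries $\sum_{j:c_j=c}\rho_j\xi_{j,c'}$. It is irreducible, its off-diagonal entries are nonnegative, and its row sums are nonnegative and not all zero. By the Perron–Frobenius theorem, it has a leading eigenvalue $\lambda>0$ with a positive right eigenvector. Moreover,
$$\mathbf E\{X_c(s)_{c'}\}\ge e^{\lambda s}/C\quad(s\ge1),\qquad \mathbf E\{(\#X_c(s))^k\}\le C_ke^{k\lambda s}\quad(s\ge0) \tag{7}$$
for every integer $k\ge1$. To see the second bound, let $h(x)$ be the inner product of $x$ with the eigenvector. The infinitesimal generator maps $h^k$ to at most $k\lambda h^k+C_kh^{k-1}$, with equality to $\lambda h$ when $k=1$. Induction on $k$ gives the bound.

Let $B$ be the $d\times d$ matrix with entries $B_{jj'}=\xi_{j,c_{j'}}\rho_{j'}$. We define $Q_\tau$ by
$$\|u\|_\tau^2=e^{\lambda\tau}\left(|u|^2+\int_0^\tau e^{-\lambda s}\,|e^{sB}u|^2\,ds\right). \tag{8}$$
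The subscript of this norm is always a time. Formula (8) covers the normal, critical and non-normal regimes of the urn together, so we never need to distinguish them.

LEMMA 5. *There is a constant $\kappa$ such that, for all $u$, all colors $c$, all $\tau,s\ge0$ and all integers $k\ge2$,*
$$e^{\lambda s/2}\|u\|_\tau\le\|u\|_{\tau+s}\le e^{\kappa s}\|u\|_\tau, \tag{9}$$
$$\mathbf E\{|\langle u,Z_c(\tau)\rangle|^k\}\le C_k\|u\|_\tau^k, \tag{10}$$
$$\operatorname{Var}\langle u,Z_c(\tau)\rangle\ge\|u\|_\tau^2/C\quad\text{if }\tau\ge2. \tag{11}$$
*Furthermore, $e^{\lambda\tau}/C\le\|\mathbf 1\|_\tau\le Ce^{\lambda\tau}$.*

PROOF. Let $m_c(s)=\mathbf E\{\langle u,Z_c(s)\rangle\}$, and put
$$\delta_j(s)=u_j+\sum_c\xi_{j,c}\,m_c(s).$$
The backward equation is $m_c'=\sum_{j:c_j=c}\rho_j\delta_j$. Hence $\delta'=B\delta$, that is, $\delta(s)=e^{sB}u$.

The length of $\delta$ changes by a bounded factor over any unit time interval. Comparing $\delta(\tau)$ with the integral over $[\tau-1,\tau]$ in (8), or with $u$ if $\tau\le1$, we get
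$$|\delta(\tau)|\le C\|u\|_\tau .$$
The derivative of $\|u\|_\tau^2$ is $\lambda\|u\|_\tau^2+|\delta(\tau)|^2$, and (9) follows. It follows in turn that
$$|m_c(\tau)|\le C\int_0^\tau|\delta(s)|\,ds\le C\|u\|_\tau . \tag{12}$$

Consider the martingale formed by the conditional expectations of $\langle u,Z_c(\tau)\rangle$, given the process up to time $s\le\tau$. It jumps by $\delta_j(\tau-s)$ if move $j$ occurs at time $s$. Its predictable quadratic variation is
$$V=\int_0^\tau\sum_j\rho_j\,X_c(s)_{c_j}\,\delta_j(\tau-s)^2\,ds .$$
The Burkholder–Rosenthal inequality (Burkholder, 1973; Lenglart, Lépingle and Pratelli, 1980) bounds the $k$-th absolute central moment of the final value by $C_k$ times the sum of two terms. These are $\mathbf E\{V^{k/2}\}$ and the expected sum of the $k$-th powers of the absolute jumps.

By Minkowski's inequality, (7) and (8), the first term is at most $C_k\|u\|_\tau^k$. The second is at most
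$$C\int_0^\tau e^{\lambda s}|\delta(\tau-s)|^k\,ds\le C_k\|u\|_\tau^k .$$
Together with (12), this proves (10).

For $\tau\ge2$, the first part of (7) gives
$$\operatorname{Var}\langle u,Z_c(\tau)\rangle=\mathbf E\{V\}\ge\frac1C\int_0^{\tau-1}e^{\lambda(\tau-s)}|\delta(s)|^2\,ds .$$
Since $\int_0^1|\delta(s)|^2ds\ge|u|^2/C$, the right-hand side is at least $\|u\|_{\tau-1}^2/C$. Now (9) gives (11).

For $u=\mathbf 1$, $m_c(s)$ is the expected number of moves up to time $s$. By (7), it is at most $Ce^{\lambda s}$, and it is at least $e^{\lambda s}/C$ when $s\ge2$. Thus $|\delta(s)|\le Ce^{\lambda s}$, and the upper bound on $\|\mathbf 1\|_\tau$ follows from (8). The lower bound follows from (12) for $\tau\ge2$, and from $\|\mathbf 1\|_\tau\ge1$ otherwise. $\square$

LEMMA 6. *There is a constant $\beta>0$ such that, for all $\tau\ge0$ and $u\in[-4,4]^d$,*
$$\psi(\tau)\stackrel{\rm def}{=}\max_c|\varphi_c(\tau,u)|\le C(1+\|u\|_\tau)^{-\beta}.$$

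PROOF. Let $\epsilon>0$ be a small constant, fixed below. If $\tau\le2$ or $\|u\|_\tau\le\epsilon$, then $\|u\|_\tau\le C$ and there is nothing to prove. Otherwise, we find a time $s_0\in[2,\tau]$ with
$$\|u\|_{s_0}\le C,\qquad \psi(s_0)\le1-\gamma, \tag{13}$$
where $\gamma>0$ is a constant.

If $\|u\|_2<\epsilon$, choose $s_0$ with $\|u\|_{s_0}=\epsilon$. Let $Y,Y'$ be independent copies of $\langle u,Z_c(s_0)\rangle$. By (10) and (11),
$$|\varphi_c(s_0,u)|^2=\mathbf E\{\cos(Y-Y')\}\le1-\operatorname{Var}Y+\frac{\mathbf E\{(Y-Y')^4\}}{24}\le1-\frac{\epsilon^2}C+C\epsilon^4 .$$
This gives (13) once $\epsilon$ is fixed small enough.

If $\|u\|_2\ge\epsilon$, then $|u|\ge\epsilon/C$, and we take $s_0=2$. By (U2), for every $c$ and $j$, some finite sequence of moves starting from color $c$ can be followed by move $j$. Hence $Z_c(2)$ takes, with positive probabilities, two values that differ by the $j$-th unit vector. It follows that
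$$|\varphi_c(2,u)|^2\le1-\frac{1-\cos u_j}C$$
for every $j$. Since $|u_j|\le4$, we again have (13).

The balls present at time $s'$ evolve independently afterwards, so
$$\psi(s+s')\le\max_c\mathbf E\left\{\psi(s)^{\#X_c(s')}\right\}.$$
By (U1), $\#X_c(s')\ge1$, and thus $\psi$ is nonincreasing. By (U1) and (U2), there is a constant $\gamma'>0$ with $\mathbf P\{\#X_c(1)\ge2\}\ge\gamma'$ for all $c$. For $s\ge s_0$, therefore,
$$\psi(s+1)\le(1-\gamma')\psi(s)+\gamma'\psi(s)^2\le(1-\gamma\gamma')\psi(s).$$
We conclude that $\psi(\tau)\le(1-\gamma\gamma')^{\lfloor\tau-s_0\rfloor}$. On the other hand, (9) and (13) give $\|u\|_\tau\le Ce^{\kappa(\tau-s_0)}$. These two bounds imply the lemma. $\square$

There is in general no formula for $\varphi_c$. Integrating its differential equation from time zero would take a time that grows with $\tau$, which is of order $\log n$. We avoid this by integrating over the last stretch only.

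LEMMA 7. *The matrix $Q_\tau$ can be computed in bounded time. For $M\ge2$ and $\|u\|_\tau\le M$, all $\varphi_c(\tau,u)$ can be computed to within $CM^{-p-d}$ in time $CM^2$, uniformly in $\tau$.*

PROOF. The rates of the moves are affine functions of the counts. Hence the infinitesimal generator preserves the polynomials in the counts of degree at most $D$, for any fixed $D$. The mixed moments of $Z_c(\tau)$ up to order $D$ thus solve a linear differential system with constant coefficients. They are fixed linear combinations of functions $\tau^le^{\omega\tau}$, with $\omega$ complex. The same is true of the entries of $Q_\tau$, by (8). The coefficients and exponents are stored in the program, and each of these functions is evaluated in bounded time.

The vector $(\varphi_c)$ solves the backward equations
$$\varphi_c'=\sum_{j:c_j=c}\rho_j\left(e^{iu_j}\prod_{c'}\varphi_{c'}^{\,\xi_{j,c'}+1_{[c'=c]}}-\varphi_c\right). \tag{14}$$
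The right-hand side is a polynomial whose coefficients are bounded uniformly in $u$. Let $\kappa'$ be a Lipschitz constant for it on the closed unit polydisc, in the maximum norm. The flow of (14) preserves the polydisc, because the solution started at $z$ is
$$\mathbf E\Big\{e^{i\langle u,Z_c(s)\rangle}\prod_{c'}z_{c'}^{X_c(s)_{c'}}\Big\}.$$
Over a time $s$, the flow magnifies errors by at most $e^{\kappa's}$.

Fix an integer $D\ge2$ with $\lambda D/2\ge\kappa'+1$, and put
$$s=\min\big(\tau,\ (D+p+d)\log M\big).$$
Approximate $\varphi_c(\tau-s,u)$ by
$$\sum_{k<D}\frac{i^k}{k!}\,\mathbf E\left\{\langle u,Z_c(\tau-s)\rangle^k\right\},$$
projected onto the unit disc. If $s=\tau$, this is exact. Otherwise, by (9) and (10), the error is at most
$$C\|u\|_{\tau-s}^D\le CM^De^{-\lambda Ds/2}.$$
After following the flow for time $s$, the error is at most $CM^De^{-s}=CM^{-p-d}$.

We follow the flow numerically by $\lceil sM\rceil$ Taylor steps of a fixed order $D'$ and of length at most $1/M$. Each step is followed by projection onto the polydisc, which does not increase errors. A step takes bounded time and has local error at most $CM^{-D'-1}$. The accumulated error is at most
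$$C(1+s)M^{-D'}e^{\kappa's}.$$
Since $s\le(D+p+d)\log M$, this is at most $CM^{-p-d}$ for a large enough constant $D'$. The total time is $O(M\log M)$. $\square$

## Expected time analysis of the urn generator

Let $L=\lceil(2p+2d)/\beta\rceil$, with $\beta$ from Lemma 6. We first run the urn step by step until it holds at least $L$ balls. The composition $x$ then belongs to a fixed finite set.

Restart the clock, and let $Z(\tau)$ count the moves made from $x$ up to time $\tau$. This is a sum of $\#x$ independent vectors, with characteristic function $\prod_c\varphi_c^{x_c}$. Conditions (R1), (R2) and (R3) follow from Lemmas 5, 6 and 7, respectively. Thus $(Z(\tau),0,Q_\tau)$ *is regular, with one constant for all $\tau\ge0$ and all possible $x$.*

Let $n\ge1$ be the number of steps that remain. In an unbalanced urn, the times of the moves are not independent of their types, so we cannot condition at a fixed time as before. We generate a random time together with the counts.

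Let $R(k)$ be the total rate of all moves after the counts $k$ have been reached from $x$. The time of move $n+1$ and the counts just before it have joint density
$$R(k)\,\mathbf P\{Z(\tau)=k\},\qquad \tau>0,\quad\langle\mathbf 1,k\rangle=n, \tag{15}$$
with respect to Lebesgue measure in $\tau$ and counting measure in $k$. The total mass is one, since the process neither dies out nor explodes. The $k$-marginal is the law we want. On the support of (15), $R(k)\le Cn$.

```
run the urn until it has at least L balls, or until no steps remain
(in the latter case, return the counts)
let n be the number of remaining steps

repeat generate V > 0 with density (ν−1)(1+v)^(−ν)
       set τ ← log(n/V)/λ; if τ < 0, reject
       set σ ← ‖1‖_τ and η ← n/σ
       run one trial for (Z(τ), 0, Q_τ) and n; if it fails, reject
       let k be the output of the trial
       accept with probability R(k)(1+V)^ν / (C_3 σ V (1+η)^ν)
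until acceptance
return k + the counts of the moves made in the first line
```

PROOF OF THEOREM 2. There are finitely many compositions with fewer than $L$ balls. By (U1) and (U2), a composition with at least $L$ balls can be reached from each nonempty one. The first line therefore takes bounded expected time.

In the loop, $V=ne^{-\lambda\tau}$. By the last part of Lemma 5, $\sigma V/n$ and $\eta/V$ lie between two positive constants. Together with $R(k)\le Cn$, this shows that the acceptance probability is at most one for a large enough constant $C_3$.

The proposed time has density $(\nu-1)\lambda V(1+V)^{-\nu}$. Multiply this by the probability in Lemma 2 and by the acceptance probability. The result is that one iteration accepts the pair $(\tau,k)$ with subdensity
$$\frac{(\nu-1)\lambda}{C_2C_3}\,R(k)\,\mathbf P\{Z(\tau)=k\}.$$
This is a constant multiple of (15). So the output is exact, and the expected number of iterations is $C_2C_3/((\nu-1)\lambda)$, regardless of $n$.

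By Lemma 2, one iteration takes expected time at most $C\,\mathbf E\{(1+V)^{\nu-2}\}$, which is finite and does not depend on $n$. Wald's identity finishes the proof. $\square$

REMARK 2. The constants were chosen to keep the proofs short, and they are large. The theorems establish the complexity of the two problems, but practical code would need sharper bounds. Truncation is used only to round proposals and run lengths and to set loop limits. $\square$

REMARK 3. Theorem 1 is uniform in all parameters, for one family of reducible urns. Theorem 2 covers all urns satisfying (U1) and (U2), with a constant that depends on the urn and its initial composition. We have not treated general reducible urns, and we do not know whether the dependence on the initial composition in Theorem 2 can be removed. $\square$

## References

R. Arratia, A. D. Barbour, W. J. Ewens, and S. Tavaré, "Simulating the component counts of combinatorial structures," *Theoretical Population Biology*, vol. 122, pp. 5–11, 2018.

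K. B. Athreya and S. Karlin, "Embedding of urn schemes into continuous time Markov branching processes and related limit theorems," *Annals of Mathematical Statistics*, vol. 39, pp. 1801–1817, 1968.

L. Barabesi and L. Pratelli, "A note on a universal random variate generator for integer-valued random variables," *Statistics and Computing*, vol. 24, pp. 589–596, 2014.

P. Berenbrink, D. Hammer, D. Kaaser, U. Meyer, M. Penschuck, and H. Tran, "Simulating population protocols in sub-constant time per interaction," in: *28th Annual European Symposium on Algorithms*, LIPIcs, vol. 173, article 16, 2020.

D. L. Burkholder, "Distribution function inequalities for martingales," *Annals of Probability*, vol. 1, pp. 19–42, 1973.

B. Chauvin, C. Mailler, and N. Pouyanne, "Smoothing equations for large Pólya urns," *Journal of Theoretical Probability*, vol. 28, pp. 923–957, 2015.

L. Devroye, "The series method for random variate generation and its application to the Kolmogorov-Smirnov distribution," *American Journal of Mathematical and Management Sciences*, vol. 1, pp. 359–379, 1981.

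L. Devroye, "An automatic method for generating random variates with a given characteristic function," *SIAM Journal on Applied Mathematics*, vol. 46, pp. 698–719, 1986a.

L. Devroye, *Non-Uniform Random Variate Generation*, Springer-Verlag, New York, 1986b.

L. Devroye, "Generating sums in constant average time," in: *Proceedings of the 1988 Winter Simulation Conference*, pp. 425–431, 1988.

L. Devroye, "Random variate generation for exponentially and polynomially tilted stable distributions," *ACM Transactions on Modeling and Computer Simulation*, vol. 19, article 18, 2009.

L. Devroye and J. M. Robson, "On the generation of random binary search trees," *SIAM Journal on Computing*, vol. 24, pp. 1141–1156, 1995.

S. Dubuc and E. Seneta, "The local limit theorem for the Galton-Watson process," *Annals of Probability*, vol. 4, pp. 490–496, 1976.

S. Favaro, A. Lijoi, R. H. Mena, and I. Prünster, "Bayesian non-parametric inference for species variety with a two-parameter Poisson–Dirichlet process prior," *Journal of the Royal Statistical Society, Series B*, vol. 71, pp. 993–1008, 2009.

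S. Janson, "Functional limit theorems for multitype branching processes and generalized Pólya urns," *Stochastic Processes and Their Applications*, vol. 110, pp. 177–245, 2004.

S. Janson, "Limit theorems for triangular urn schemes," *Probability Theory and Related Fields*, vol. 134, pp. 417–452, 2006.

E. Lenglart, D. Lépingle, and M. Pratelli, "Présentation unifiée de certaines inégalités de la théorie des martingales," in: *Séminaire de Probabilités XIV*, pp. 26–48, Springer-Verlag, Berlin, 1980.

L. Nirenberg, "On elliptic partial differential equations," *Annali della Scuola Normale Superiore di Pisa*, vol. 13, pp. 115–162, 1959.

J. Pitman, *Combinatorial Stochastic Processes*, Lecture Notes in Mathematics, vol. 1875, Springer-Verlag, Berlin, 2006.
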